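# The least memory for a one-pass lower bound of the minimal singular value of an upper bidiagonal matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The trace formula of Yamashita, Kimura and Yamamoto bounds the minimal singular value of an $N\times N$ upper bidiagonal matrix from below in one loop over the entries, without a work array. We ask how accurate a one-pass bound can be for a given amount of memory. Among deterministic methods in exact arithmetic that keep $r$ real numbers depending continuously on the entries, the least worst-case relative error is $\exp(-\pi\sqrt{2r})$, up to a power of $r$, for every $N\ge r+2$. A variant of the optimal method reaches relative error $\varepsilon$ in $O(N\log^4(1/\varepsilon))$ operations.

We also count bits, with no continuity assumption. If the singular values lie in a fixed interval $[1/R,R]$ with $R\ge4$, and $\log^2(1/\varepsilon)\le N\le\varepsilon^{-o(1)}$, then the least memory is $(1+o(1))\log^3(1/\varepsilon)/(6\pi^2\log 2)$ bits.

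## 1 Introduction

Let $B$ be an $N\times N$ upper bidiagonal matrix with diagonal entries $\sqrt{q_i}>0$ and superdiagonal entries $\sqrt{e_i}>0$. Lower bounds of its minimal singular value $\sigma_{\min}(B)$ provide shifts for algorithms of qd type [3, 4]. The same quantity is monitored in the conjugate gradient method, where $B^\top B$ is the Lanczos matrix and the rows of $B$ appear one at a time [5].

The traces $J_M=\mathrm{Tr}((B^\top B)^{-M})$ give the lower bounds $J_M^{-1/(2M)}$ [2]. Yamashita, Kimura and Yamamoto [1] compute $J_M$ in $O(M^2N)$ operations by differentiating the pivots of $B^\top B-\lambda I$ at $\lambda=0$. They point out that their implementation for $M=2$ has one loop and no work array. For any $M$, their recurrence can be run in one pass that carries $M+2$ numbers from row to row. However, as $B\to I$ the bound tends to $N^{-1/(2M)}$. A guaranteed relative error $\varepsilon$ therefore takes memory of order $\varepsilon^{-1}\log N$.

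Several other approaches are related.

- Criteria for weighted Hardy inequalities [8] determine $\|B^{-1}\|$ within a factor $2$.
- Incremental estimators [6, 7], adapted to bidiagonal matrices by Meurant and Tichý [5], run in one pass with a few variables. They approximate $\sigma_{\min}(B)$ from above, and the refinement proposed in [5] stores the matrix.
- Closest in technique is the Lanczos method with rational Krylov compression of Casulli and Simunec [9] and of Casulli, Kressner and Shao [10]. Its purpose is to store fewer Lanczos vectors, and the eigenvalue analysis of [10] is formulated for a spectrum with a gap.

The least memory that a one-pass bound needs does not seem to have been studied. To state the problem, define a *one-pass method* to be a deterministic recurrence
$$s_i=\Phi_i(s_{i-1},q_i,e_i)\quad(i=1,\dots,N-1),\qquad \vartheta=\Psi(s_{N-1},q_N),$$
with fixed $s_0$. The maps may depend on $N$. The method has *accuracy* $\varepsilon$ on a class of matrices if
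$$(1-\varepsilon)\,\sigma_{\min}(B)\le\vartheta\le\sigma_{\min}(B)$$
throughout the class. It uses *$r$ registers* if each $s_i$ lies in $\mathbb R^r$ and depends continuously on the rows read so far. Continuity prevents packing many numbers into one, and it holds for every subtraction-free recurrence. The method uses *$S$ bits* if each $s_i$ takes at most $2^S$ values.

Put $L=\log(1/\varepsilon)$. We prove the following.

- For every $N\ge L^2$, the least number of registers giving accuracy $\varepsilon$ on all matrices is $L^2/(2\pi^2)+O(L\log L)$. The method attaining it needs no spectral gap and no advance knowledge of $N$ or of the spectrum.
- For singular values in a fixed interval $[1/R,R]$ with $R\ge4$, and for $L^2\le N\le\varepsilon^{-o(1)}$, the least number of bits is $(1+o(1))L^3/(6\pi^2\log2)$.

We use four classical tools: rational interpolation of Markov functions with error bounds by Blaschke products [11, 12], tapered exponential clustering of nodes [13, 14], the Borsuk–Ulam argument for continuous encodings [15], and the entropy estimate for functions analytic in a strip [16]. The main difficulty is that the data are compressed after every row, with nodes that must follow a moving singular value. We schedule the nodes so that the $N$ compressions together cost only a power of $r$ more than a single one.

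Section 2 derives the method. Section 3 proves the lower bounds for memory, and Section 4 proves the upper bound for bits. Section 5 treats implementation and cost, and Section 6 contains final remarks.

## 2 Derivation of the one-pass method

Let $B_i$ be the leading $i\times i$ submatrix of $B$. Logarithms are natural. The letter $C$ and the implied constants are absolute, except in Section 4, where they may depend on $R$.

### 2.1 The recurrence relation for the pivots

The pivots of $B^\top B-\lambda I$ are
$$\hat q_i(\lambda)=\frac{\det(B_i^\top B_i-\lambda I)}{\det(B_{i-1}^\top B_{i-1}-\lambda I)}.$$
They satisfy $\hat q_1=q_1-\lambda$ and $\hat q_{i+1}=q_{i+1}+e_i-\lambda-q_ie_i/\hat q_i$. As in the differential qd algorithms [3], put $t_i=q_i-\hat q_i$. Then
$$t_1(\lambda)=\lambda,\qquad t_{i+1}=\mathcal T_it_i,\qquad(\mathcal T_it)(\lambda)=\lambda+\frac{e_i\,t(\lambda)}{q_i-t(\lambda)}.$$
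The constants $h_i^{(p)}$ of [1] are $t_i^{(p)}(0)/q_i$. Instead of many derivatives at one point, we shall keep track of values and first derivatives at many points.

For $d\ge0$, let $\mathcal F_d$ be the set of functions
$$t(\lambda)=\lambda+\mu(\lambda)-\mu(0),\qquad\mu(\lambda)=\sum_{j=1}^d\frac{w_j}{\lambda_j-\lambda},\tag{1}$$
with poles $0<\lambda_1<\dots<\lambda_d$ and weights $w_j>0$. Let $\mathcal F=\bigcup_d\mathcal F_d$. Write $p(t)=\lambda_1$, with $p(t)=\infty$ if $d=0$. On $(-\infty,p(t))$ the function $t$ is increasing and convex. Let $\bar t$ equal $t$ on this interval and $+\infty$ on $[p(t),\infty)$.

**Lemma 2.1**

(a) The map $\mathcal T_i$ sends $\mathcal F_d$ into $\mathcal F_{d+1}$, and the poles of $\mathcal T_it$ are the solutions of $t=q_i$. The eigenvalues of $B_i^\top B_i$ are the solutions of $t_i=q_i$.

(b) Every element of $\mathcal F_d$ equals $t_{d+1}$ for positive $q_1,e_1,\dots,q_d,e_d$ that depend continuously on its poles and weights.

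(c) If $t,u\in\mathcal F$, $x\le y$ and $\bar t(x)\le\bar u(y)$, then $\overline{\mathcal T_it}(x)\le\overline{\mathcal T_iu}(y)$.

*Proof.* (a) The poles of $t$ cut the real line into $d+1$ intervals. On each of them $t$ increases from $-\infty$ to $+\infty$. Since $t(0)=0$, the equation $t=q_i$ has $d+1$ simple positive solutions $\zeta$. Thus
$$\mathcal T_it=\lambda+\frac{e_iq_i}{q_i-t}-e_i$$
has the form (1), with weights $e_iq_i/t'(\zeta)$. In particular $\hat q_i$ has $i$ distinct zeros, which must be all the eigenvalues of $B_i^\top B_i$.

(b) Let $d\ge1$. Put $e=\mu(0)$, $q=e^{-1}\sum_jw_j$ and $u=q-eq/\mu$. The function $\mu$ has one zero between any two consecutive poles, and $\mu'>0$ there. Also $u(0)=0$, and $u=\lambda+O(1)$ at infinity. Hence $u\in\mathcal F_{d-1}$. Since $t=\lambda+eu/(q-u)$, induction completes the proof.

(c) We have $\overline{\mathcal T_it}(x)=x+g(\bar t(x))$, where $g(s)=e_is/(q_i-s)$ for $s<q_i$ and $g(s)=+\infty$ otherwise. The function $g$ is nondecreasing. $\square$

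### 2.2 Compression

Each row adds one pole. The next lemma removes one.

**Lemma 2.2** Let $t\in\mathcal F_{n+1}$, and let $z_1,\dots,z_n<p(t)$ be distinct nodes, one of which is $0$. There is $\tilde t\in\mathcal F_n$ with the following properties.

- We have $p(\tilde t)\ge p(t)$, and $\tilde t\le t$ on $(-\infty,p(t))$.
- The functions $\tilde t$ and $t$ have the same value and derivative at every node.
- The poles and weights of $\tilde t$ depend continuously on those of $t$ and on the nodes.

*Proof.* Put $D=\mathrm{diag}(\lambda_j)$ and $g=(\sqrt{w_j})_j$. The vectors $(D-z_jI)^{-1}g$ are independent, because Cauchy matrices are nonsingular. Let the columns of $V$ be an orthonormal basis of their span, and define
$$\tilde\mu(\lambda)=g^\top V(V^\top DV-\lambda I)^{-1}V^\top g .$$
The poles of $\tilde\mu$ lie in $[p(t),\infty)$ and have positive weights.

For $\lambda<p(t)$, the maximum of $2g^\top v-v^\top(D-\lambda I)v$ over all $v$ is $\mu(\lambda)$. It is attained at $v=(D-\lambda I)^{-1}g$. The maximum over the range of $V$ is $\tilde\mu(\lambda)$. Hence $\mu-\tilde\mu\ge0$ on $(-\infty,p(t))$, with zeros at the nodes. These zeros are therefore at least double.

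If $\tilde\mu$ had fewer than $n$ poles, the nonzero function $\mu-\tilde\mu$ would have a numerator of degree at most $2n-1$, which is impossible. So $\tilde\mu$ has exactly $n$ poles. The eigenvalues of $V^\top DV$ are then simple, and continuity follows. Take $\tilde t=\lambda+\tilde\mu-\tilde\mu(0)$, noting that $\tilde\mu(0)=\mu(0)$. $\square$

We measure the error of an interpolation by a displacement of the argument. By Lemma 2.1(c), later rows cannot enlarge such a displacement.

**Lemma 2.3** Let $F,G\in\mathcal F$ and $\xi<x<a\le\min(p(F),p(G))$, with $F(\xi)=G(\xi)$. Suppose that $F$ and $G$ have the same values and derivatives on a finite set $Z\subset(-\infty,a)\setminus\{\xi\}$, and that
$$\beta:=\prod_{z\in Z}\left(\frac{\sqrt{a-z}-\sqrt{a-x}}{\sqrt{a-z}+\sqrt{a-x}}\right)^2\le\frac12 .$$
Then $F(x)\le\bar G\big(x+16\beta(x-\xi)\big)$.

*Proof.* A function $t$ of the form (1) has the divided difference
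$$t[\lambda,\xi]=1+\sum_j\frac{w_j}{(\lambda_j-\xi)(\lambda_j-\lambda)}.\tag{2}$$
If $\xi<a\le p(t)$, this is positive for $\lambda<a$. Its argument lies in $[0,\pi)$ in the upper half-plane and in $(-\pi,0]$ in the lower one.

Therefore $\rho=F[\cdot,\xi]/G[\cdot,\xi]$ is analytic on $\mathbb C\setminus[a,\infty)$ and omits $(-\infty,0]$. The function $(\sqrt\rho-1)/(\sqrt\rho+1)$ has modulus less than $1$ and vanishes to second order on $Z$. The map $\lambda\mapsto\sqrt{a-\lambda}$ takes its domain onto the right half-plane, so the Schwarz lemma bounds its modulus at $x$ by $\beta$. Thus
$$\rho(x)\le\Big(\frac{1+\beta}{1-\beta}\Big)^2\le1+16\beta .$$
It follows that
$$F(x)-G(x)=(x-\xi)\,G[x,\xi]\,(\rho(x)-1)\le16\beta(x-\xi)\,G'(x).$$
The convexity of $G$ gives the claim. $\square$

### 2.3 Choice of the nodes

Let $m$ be a sufficiently large integer, and put
$$\tau_j=2\pi\sqrt j,\qquad\delta_j=e^{\tau_j-\tau_m}.$$
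Let $n$ be the least index with $\delta_n\ge m^2$. Then $\sqrt n=\sqrt m+O(\log m)$, and
$$e^{\pi/\sqrt n}\le\delta_{j+1}/\delta_j\le e^{\pi}\qquad(1\le j<n).\tag{3}$$

Given an estimate $\theta$ of $\sigma_{\min}^2$, we want the $j$th node to be near $(1-\delta_j)\theta$. We also want the nodes to move rarely, and one at a time, as $\theta$ varies. Put
$$h=\frac{\delta_1}{mn},\qquad P_j=\left\lfloor\frac{\min(\delta_j,1)}{\delta_1}\right\rfloor .$$
The *cells of $j$* are the intervals $[ch,(c+1)h]$ with integer $c\equiv j\pmod{nP_j}$. Let $\phi_j$ be the continuous function with $\phi_j(0)=0$, slope $nP_j$ on the cells of $j$, and slope $0$ elsewhere. Define
$$z_j(\theta)=(1-\delta_j)\exp\phi_j(\log\theta),\qquad j=1,\dots,n.$$
In particular, $z_m(\theta)=0$ for all $\theta$.

**Lemma 2.4**

(a) We have $\theta-z_j(\theta)=\theta\delta_j(1+O(1/m))$ and $\theta>z_1(\theta)>\dots>z_n(\theta)$.

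(b) Any interval of values of $\log\theta$ of length at most $\ell\le1$ can be cut into $O(m^7)$ intervals with the following property. On each of them, all but at most one of the nodes with $\delta_j\ge\ell/m^5$ are constant.

*Proof.* The function $\phi_j(y)-y$ has the period $\Delta_j=nP_jh$, where
$$\frac{\min(\delta_j,1)}{2m}\le\Delta_j\le\frac{\min(\delta_j,1)}m .$$
Hence $s=\phi_j(\log\theta)-\log\theta$ satisfies $|s|\le\Delta_j$. Now
$$\theta-z_j=\theta\,[\delta_j-(1-\delta_j)(e^s-1)],$$
and $|1-\delta_j|\min(\delta_j,1)\le\delta_j$. Together with (3), this proves (a).

If $\delta_j\ge\ell/m^5$, then $\Delta_j\ge\ell/(2m^6)$, so $O(m^6)$ cells of $j$ meet the given interval. Cut the interval at the endpoints of all these cells. Different indices have different cells, since $c\equiv j\pmod n$. This proves (b). $\square$

We shall use the kernel $K(v)=-\log\tanh(|v|/4)$. It satisfies
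$$-K'(v)=\frac1{2\sinh(v/2)}\quad(v>0),\qquad\int_0^\infty K(v)\,dv=\int_0^\infty\frac{v\,dv}{2\sinh(v/2)}=\frac{\pi^2}2 .\tag{4}$$

**Lemma 2.5** There is an absolute constant $C_1\ge5$ such that the following holds for large $m$. Let $0<x<\theta$, and suppose that $\delta:=1-x/\theta\ge m^{C_1}e^{-\tau_m}$. Let $F,G\in\mathcal F$. Call a node $z_j(\theta)$ *good* if it lies below $p(F)$ and $p(G)$, and $F,G$ have the same value and derivative there. Suppose that $0$ is good, and that all but at most one of the nodes with $\delta_j\ge\delta/m^4$ are good. Then
$$\bar F(x)\le\bar G\big(x+m^{C_1}e^{-\tau_m}x^2/\theta\big).$$

*Proof.* We have $\delta_1\le\delta/m^4$. By (3), we can choose

- a good node $a$ with $\delta/m^4\le\delta_j\le\delta/m^3$;
- a good node $\xi\ne0$ with $2\delta\le\delta_j\le2e^{3\pi}\delta$.

Let $Z$ consist of the good nodes other than $\xi$ with $\delta_j\ge\delta/m^2$. Put $\tau=\tau_m+\log\delta$. Lemma 2.4(a) gives $\xi<x<a$, $a\ge\theta/2$, $x-\xi\le C\theta\delta$, and
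$$v_j:=\log\frac{a-z_j}{a-x}=\tau_j-\tau+O(1/m)\qquad(z_j\in Z).$$

We estimate the product $\beta$ of Lemma 2.3. The node $0$ belongs to $Z$, and its factor is at most $(x/a)^2$. Every other node contributes $e^{-2K(v_j)}$.

Let $\nu(v)$ count the nonzero nodes in $Z$ with $|v_j|\le v$. For $0\le v\le2\log m$, the interval $[\tau-v,\tau+v]$ lies in $(0,\tau_n]$. It contains at least $\tau v/\pi^2-1$ of the $\tau_j$, all with $\delta_j\ge\delta/m^2$. At most three of these nodes have been excluded, and $\tau=O(\sqrt m)$. Thus $\nu(v)\ge\tau v/\pi^2-C$ in this range. By (4),
$$\sum_{z_j\in Z\setminus\{0\}}K(v_j)=\int_0^\infty\frac{\nu(v)\,dv}{2\sinh(v/2)}\ge\int_{1/m}^{2\log m}\frac{\tau v/\pi^2-C}{2\sinh(v/2)}\,dv\ge\frac\tau2-O(\log m).$$
Consequently
$$\beta\le m^{C_2}e^{-\tau_m}\delta^{-1}(x/\theta)^2,$$
where $C_2$ is absolute and independent of $C_1$. Take $C_1=\max(5,C_2+1)$. Then $\beta\le1/2$, and Lemma 2.3 gives the claim. $\square$

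### 2.4 The method and its accuracy

Put $\varepsilon_m=m^{C_1+8}e^{-2\pi\sqrt m}$.

> **Algorithm 1** One-pass lower bound of $\sigma_{\min}(B)$
>
> Set $u_1(\lambda)=\lambda$ and $\theta_0=+\infty$. For $i=1,\dots,N$:
>
> 1. Let $p_i$ be the least solution of $u_i=q_i$. Choose $p_i^+\in[p_i,(1+\delta_1/4)p_i]$.
> 2. Set $\theta_i=\min(\theta_{i-1},p_i^+)$.
> 3. If $i<N$, form $\mathcal T_iu_i$. If it has $n+1$ poles, compress it by Lemma 2.2 with the nodes $z_j(\theta_i)$. Call the result $u_{i+1}$.
>
> Return $\vartheta=\sqrt{(1-\varepsilon_m)\theta_N}$.

Step 3 is well defined, because
$$z_1(\theta_i)\le(1-\delta_1/2)\theta_i<p_i=p(\mathcal T_iu_i).$$

**Lemma 2.6** For large $m$, every $N$ and every $B$,
$$(1-\varepsilon_m)\theta_N<\sigma_{\min}(B)^2\le\theta_N .$$

*Proof.* Lemmas 2.1(c) and 2.2 give $\bar u_i\le\bar t_i$ by induction. Hence
$$p_i\ge\sigma_{\min}(B_i)^2\ge\sigma_{\min}(B)^2,$$
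which proves the right inequality.

For the left inequality, write $\varepsilon=\varepsilon_m$ and $x_0=(1-\varepsilon)\theta_N$. We divide the rows into blocks and charge one interpolation error to each block, however long it is.

*The blocks.* For $k\ge0$ put
$$\Theta_k=x_0+2^k\varepsilon\theta_N,\qquad\ell_k=2^k\varepsilon\theta_N/\Theta_k\in[\varepsilon,1).$$
Then $\Theta_0=\theta_N$ and $\Theta_{k+1}=(1+\ell_k)\Theta_k$. Cut $[\Theta_k,\Theta_{k+1})$ into $O(m^7)$ pieces by Lemma 2.4(b), with $\ell=\ell_k$. Since $\theta_i$ is nonincreasing, the indices $i<N$ for which $\theta_i$ lies in a given piece are consecutive. We call them a *block of level $k$*.

Assign to each block of level $k$ the number
$$\eta_k=m^{C_1}e^{-\tau_m}\theta_N^2/\Theta_k .$$
We have
$$\sum_{k\ge0}\frac{\theta_N}{\Theta_k}\le\sum_{k\ge0}\min\Big(1,\frac1{2^k\varepsilon}\Big)=O(\sqrt m).$$
The assigned numbers therefore have a total of at most
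$$O(m^{C_1+15/2})\,e^{-\tau_m}\theta_N\le\varepsilon\theta_N/2 .\tag{5}$$

*One block.* Let $i_0,\dots,i_1$ be a block of level $k$. Let $x$ be $x_0$ plus the numbers assigned to the earlier blocks. Assume inductively that
$$\bar t_{i_0}(x_0)\le\bar u_{i_0}(x).$$
This holds for the first block, since $t_1=u_1$. Put
$$F=\mathcal T_{i_1}\cdots\mathcal T_{i_0}u_{i_0},\qquad G=u_{i_1+1}.$$
Thus $F$ is the function obtained by omitting all compressions within the block. Lemma 2.1(c) gives $\bar t_{i_1+1}(x_0)\le\bar F(x)$.

Consider a node $z$ that is constant throughout the block. At each step $z<p_i$, so $\bar u_i(z)<q_i$. The value and derivative of $\mathcal T_it$ at $z$ depend only on those of $t$ at $z$, and each compression preserves both. By induction through the block, $z$ lies below $p(F)$ and $p(G)$, and the two functions have the same value and derivative there. So $z$ is good.

By (5),
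$$\delta:=1-x/\theta_{i_0}\ge1-x/\Theta_k\ge\ell_k/2 .$$
In particular $\delta\ge m^{C_1}e^{-\tau_m}$ and $\delta/m^4\ge\ell_k/m^5$. Lemma 2.5 applies with $\theta=\theta_{i_0}$ and yields
$$\bar t_{i_1+1}(x_0)\le\bar F(x)\le\bar u_{i_1+1}(x+\eta_k).$$
This continues the induction.

*The last row.* After all blocks, (5) gives
$$\bar t_N(x_0)\le\bar u_N\big((1-\varepsilon/2)\theta_N\big).$$
The right side is less than $q_N$, because $(1-\varepsilon/2)(1+\delta_1/4)<1$. By Lemma 2.1(a), $x_0<\sigma_{\min}(B)^2$. $\square$

Between rows, Algorithm 1 keeps $\theta_i$ and at most $n$ poles and $n$ weights. With the choice $p_i^+=p_i$, these depend continuously on the entries. Given $r$, take the largest $m$ with $2n+1\le r$. Then $2\pi\sqrt m=\pi\sqrt{2r}-O(\log r)$. Small $r$ is covered by the output $\vartheta=0$ and a larger constant. We have proved the first main result.

**Theorem 2.7** There is an absolute constant $C$ with the following property. For every $r\ge2$, there is a one-pass method with $r$ registers that has, in exact arithmetic, accuracy
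$$r^{C}\exp(-\pi\sqrt{2r})$$
on all upper bidiagonal matrices with positive diagonal and superdiagonal entries, of every order $N$.

**Remark 2.8** The updates do not involve $N$. Hence the same run encloses $\sigma_{\min}(B_i)^2$ in $[(1-\varepsilon_m)\theta_i,\theta_i]$ for every $i$.

## 3 Lower bounds for the memory

We construct many choices of the first $N-1$ rows that a suitable last row can distinguish. Let $1\le d\le N-1$, and put
$$\omega_j=\pi\sqrt{2j},\qquad\kappa=e^{-\omega_d},\qquad y_j=\kappa e^{\omega_j}\in(0,1]\qquad(j=1,\dots,d).$$
Fix $N-1-d$ distinct numbers $\zeta_l\in(3,4]$. For $c\in[1,2]^d$ define
$$f_c(\lambda)=\lambda\left(1+\frac1d\sum_{j=1}^d\frac{c_jy_j}{2+y_j-\lambda}+\frac1N\sum_l\frac1{\zeta_l-\lambda}\right).$$
This function belongs to $\mathcal F_{N-1}$. By Lemma 2.1(b), it is $t_N$ for $N-1$ rows that depend continuously on $c$.

We have $\lambda\le f_c(\lambda)\le4\lambda$ on $[0,2]$, and $f_c(\lambda)\ge3\lambda/4$ for $\lambda\ge16$. For any $q_N\in[1,8]$, Lemma 2.1(a) therefore places all singular values of the completed matrix in $[1/2,4]$.

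Let $A$ be the $d\times d$ matrix with entries $A_{ij}=y_iy_j/(y_i+y_j)$.

**Lemma 3.1** Suppose that a one-pass method has accuracy $\varepsilon\le\kappa/10$ on the $N\times N$ matrices with singular values in $[1/2,4]$. If $c$ and $c'$ lead to the same state $s_{N-1}$, then
$$\|A(c-c')\|_\infty\le55\,d\,\varepsilon .$$

*Proof.* Fix $i$, put $x=2-y_i$, and complete both matrices with $q_N=f_c(x)\in[1,8]$. Their squared minimal singular values are $x$ and some $x'$ with $f_{c'}(x')=f_c(x)$. The outputs coincide, so
$$(1-\varepsilon)^2\le x'/x\le(1-\varepsilon)^{-2}.$$
Hence $|x'-x|\le5\varepsilon\le y_1$.

For $\lambda$ between $x$ and $x'$, we have $\lambda\le2$ and $2+y_j-\lambda\ge(y_i+y_j)/2$. Therefore
$$0<f_{c'}'(\lambda)\le1+\frac1d\sum_j\frac{24y_j}{(y_i+y_j)^2}+4\le\frac{11}{y_i}.$$
It follows that $|f_c(x)-f_{c'}(x)|\le55\varepsilon/y_i$. The left side equals $x\,|(A(c-c'))_i|/(dy_i)$, and $x\ge1$. $\square$

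**Lemma 3.2** We have $|(A^{-1})_{ij}|\le C/\kappa$ for all $i,j$, and
$$\det A\ge\prod_{i=1}^d\frac{\kappa\,e^{\omega_i/2}}{C}.$$

*Proof.* Put $b_i=\prod_{l\ne i}(y_i-y_l)/(y_i+y_l)$. Cauchy's formulas for the matrix $(1/(y_i+y_j))$ give
$$(A^{-1})_{ij}=\frac4{(y_i+y_j)\,b_ib_j},\qquad\det A=\prod_i\frac{y_i|b_i|}2 .$$
We have $-\log|b_i|=\sum_{l\ne i}K(2\omega_i-2\omega_l)$. The summand is monotone on each side of $i$, so the sum is at most the corresponding integral over the index. By (4),
$$-\log|b_i|\le\int_0^\infty K(2\omega_i-2\omega)\frac{\omega\,d\omega}{\pi^2}\le\int_{-\infty}^\infty K(2v)\frac{\omega_i+|v|}{\pi^2}\,dv=\frac{\omega_i}2+O(1).$$
Thus $1/|b_i|\le Ce^{\omega_i/2}=C\sqrt{y_i/\kappa}$. Both claims follow, using $2\sqrt{y_iy_j}\le y_i+y_j$. $\square$

Suppose first that the method uses $r$ registers, and take $d=r+1$. The state $s_{N-1}$ is a continuous map from the boundary of $[1,2]^d$ to $\mathbb R^{d-1}$. By the Borsuk–Ulam theorem, it agrees at two points $c,c'$ that are symmetric about the centre of the cube. For these points $\|c-c'\|_\infty=1$. Lemmas 3.1 and 3.2 show that either $\varepsilon>\kappa/10$ or $1\le Cd^2\varepsilon/\kappa$. In both cases $\varepsilon\ge\kappa/(Cd^2)$.

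Suppose next that the method uses $S$ bits. Take the largest $d$ with $\kappa\ge10\varepsilon$, so that $d=L^2/(2\pi^2)+O(L)$. By Lemma 3.1, the set $A[1,2]^d$ is covered by $2^S$ cubes of side $55d\varepsilon$. Comparing volumes and using Lemma 3.2, we get
$$S\log2\ge\frac12\sum_{i=1}^d\omega_i-O(d\log d)\ge\frac{\pi\sqrt2}3\,d^{3/2}-O(d\log d).$$
These two arguments establish the following theorem.

**Theorem 3.3** Consider a one-pass method of accuracy $\varepsilon=e^{-L}$ on the $N\times N$ matrices with singular values in $[1/2,4]$.

(a) If it uses $r\ge1$ registers and $N\ge r+2$, then
$$\varepsilon\ge C^{-1}r^{-2}\exp(-\pi\sqrt{2r}).$$

(b) If it uses $S$ bits and $N\ge L^2$, then, as $\varepsilon\to0$,
$$S\log2\ge\frac{L^3}{6\pi^2}-O(L^2\log L).$$

Theorems 2.7 and 3.3(a) together determine the number of registers.

**Corollary 3.4** As $\varepsilon\to0$, uniformly for $N\ge L^2$, the least number of registers giving accuracy $\varepsilon$ on all $N\times N$ matrices is
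$$\frac{L^2}{2\pi^2}+O(L\log L).$$

## 4 An upper bound for the number of bits

Fix $R\ge4$, and assume that the singular values of $B$ lie in $[1/R,R]$. For $2\le i\le N$, interlacing gives $R^{-2}\le p(t_i)\le R^2$. Convexity gives $t_i'(0)\le q_i/\sigma_{\min}(B_i)^2\le R^4$. Let
$$\mathcal F^R=\{t\in\mathcal F:\ R^{-2}/2\le p(t)\le2R^2,\ \ t'(0)\le2R^4\}.$$

Write $t\approx_\gamma u$ if $\bar t(\lambda)\le\bar u(e^\gamma\lambda)$ and $\bar u(\lambda)\le\bar t(e^\gamma\lambda)$ for all $\lambda\ge0$. This relation has three properties.

- The parameters $\gamma$ add along chains.
- It is preserved by $\mathcal T_i$, by Lemma 2.1(c).
- If $t\approx_\gamma u$, then $p(t)$ and $p(u)$ agree within a factor $e^\gamma$. So do $t'(0)$ and $u'(0)$, and so do the least solutions of $t=q$ and $u=q$ for any $q>0$.

**Lemma 4.1** For large $\Lambda$, the set $\mathcal F^R$ can be divided into at most
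$$\exp\Big(\frac{\Lambda^3}{6\pi^2}+O(\Lambda^{5/2}\log\Lambda)\Big)$$
classes such that any two members of a class satisfy $t\approx_\gamma u$ with $\gamma=\Lambda e^{-\Lambda}$.

*Proof.* Put $\eta=e^{-\Lambda}$ and $W=\sqrt\Lambda$. We attach a finite record to each $t$ and group together the functions with equal records.

*The record.* First record the number $a\in e^{\eta\mathbb Z}$ with $a\le p(t)<ae^\eta$. It takes $O(e^\Lambda)$ values. The map $\lambda(v)=a(1-e^{-v})$ takes the strip $|\mathrm{Im}\,v|<\pi$ onto $\mathbb C\setminus[a,\infty)$. For each integer $l\ge0$ with $v_l:=lW<\Lambda$, put
$$\psi_l(v)=\log t[\lambda(v),\lambda(v_l)].$$
We shall record $\psi_l$ on the window $[v_l,v_l+W]$ to within $e^{-\tau}$, where $\tau=\Lambda-v_l$.

By (2), $\psi_l$ is analytic in the strip and $|\mathrm{Im}\,\psi_l|<\pi$. Also
$$0\le\psi_l(v_l)\le2v_l+\log t'(0)=O(\Lambda).$$
The gradient estimate for bounded harmonic functions then gives
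$$|\psi_l(v)|\le C\Lambda(1+|v-v_l|)\qquad\text{for }|\mathrm{Im}\,v|\le H:=\pi-1/\Lambda .$$

Translate the window to $[-W/2,W/2]$, and let
$$\chi(v)=\exp\Big(-\frac{\cosh(v/4)}{\cosh(W/8)}\Big).$$
On the window $\chi\ge1/e$. Throughout the strip,
$$|\chi(v)|\le\exp\Big(-\tfrac13e^{(|\mathrm{Re}\,v|-W/2)/4}\Big).$$
Put $W'=W+8\log\Lambda$ and $\Pi(v)=\sum_{k\in\mathbb Z}(\psi_l\chi)(v+kW')$. This function has period $W'$ and is real on the real line. It is bounded by $\Lambda^2$ for $|\mathrm{Im}\,v|\le H$, and it equals $\psi_l\chi+O(e^{-2\Lambda})$ on the window. Its Fourier coefficients therefore satisfy
$$|\hat\Pi_k|\le\Lambda^2e^{-2\pi H|k|/W'}.$$

For $k\ge0$, record the real and imaginary parts of $\hat\Pi_k$, rounded to the nearest multiples of $\Lambda^{-2}e^{-\tau}$. The rounded values vanish beyond an index $O(\Lambda^{3/2})$, and the bounds on the remaining coefficients decay geometrically. Two functions $\Pi$ with equal records thus differ by $O(\Lambda^{-1/2}e^{-\tau})$ on the real line. The corresponding functions $\psi_l$ differ by at most $e^{-\tau}$ on the window.

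*The number of records.* For one window, the logarithm of this number is at most
$$2\sum_{k\ge0}\Big(\tau+5\log\Lambda-\frac{2\pi Hk}{W'}\Big)_+\le\frac{W\tau^2}{2\pi^2}+O(\Lambda^2\log\Lambda).$$
There are at most $\sqrt\Lambda+1$ windows, and
$$\sum_lW(\Lambda-v_l)^2\le\Lambda^3/3+W\Lambda^2.$$
This gives the stated count.

*Functions with equal records.* Let $t,u$ have the same record, and let $0\le x\le a(1-\eta)$. Cut $[0,x]$ at the points $\lambda(v_l)$. The piece starting at $\lambda(v_l)$ has length at most $e^{-v_l}x$. By convexity, the increment of $t$ over it is at most $e^{-v_l}x\,t'(x)$. The increment of $u$ over it is at most
$$\exp(\eta e^{v_l})\le1+2\eta e^{v_l}$$
times that of $t$. Summing over the pieces and using convexity again,
$$u(x)\le t(x)+2(\sqrt\Lambda+1)\,\eta\,x\,t'(x)\le\bar t(e^{\Lambda\eta}x).$$
For $x>a(1-\eta)$ the right side is $+\infty$. The reverse inequality follows by symmetry. $\square$

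Choose $\Lambda=\log(N/\varepsilon)+2\log\log(N/\varepsilon)$. For small $\varepsilon$ we then have $N\gamma\le\varepsilon/2$. Fix a representative of each class. Starting from $u_1=\lambda$, let $u_{i+1}$ be the representative of the class of $\mathcal T_iu_i$, and store only this class.

By induction, $u_i\approx_{(i-1)\gamma}t_i$. This also keeps each $\mathcal T_iu_i$ inside $\mathcal F^R$. The least solution $x$ of $u_N=q_N$ is within a factor $e^{\varepsilon/2}$ of $\sigma_{\min}(B)^2$. Hence $\vartheta=(e^{-\varepsilon/2}x)^{1/2}$ has accuracy $\varepsilon$. Combining this with Theorem 3.3(b) gives the second main result.

**Theorem 4.2** Fix $R\ge4$, and consider the $N\times N$ matrices with singular values in $[1/R,R]$. As $\varepsilon\to0$, uniformly in $N$, accuracy $\varepsilon$ is attained in one pass with
$$(1+o(1))\,\frac{\log^3(N/\varepsilon)}{6\pi^2\log2}$$
bits. If $L^2\le N\le\varepsilon^{-o(1)}$, then the least possible number of bits is
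$$(1+o(1))\,\frac{L^3}{6\pi^2\log2}.$$

## 5 Implementation and computational cost

We return to Algorithm 1, which can be run without finding any pole exactly. Represent $u_i$ in the form (1) by $\mu=P/Q$, with $Q$ monic. This again takes at most $2n$ numbers.

The function $\mathcal T_iu_i$ corresponds to $P^+/Q^+$, where
$$P^+=e_iq_iQ,\qquad Q^+=(q_i-\lambda+\mu(0))\,Q-P .$$
Forming these polynomials costs $O(n)$ operations. In the last row any positive value of $e_N$ may be used, since only $Q^+$ matters.

The number $p_i$ is the least zero of $Q^+$. It lies in $[1/J,(n+1)/J]$, where $J=-(Q^+)'(0)/Q^+(0)$. The construction in Lemma 2.1(b) produces, in $O(n^2)$ operations, the squared entries of a bidiagonal matrix whose squared singular values are the zeros of $Q^+$. We have $x<p_i$ exactly when all its pivots at $\lambda=x$ are positive, which can be tested in $O(n)$ operations. Bisection finds an admissible $p_i^+$ in $O(\log(n/\delta_1))=O(\sqrt n)$ steps.

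For the compression, write $\tilde\mu=\tilde P/\tilde Q$. By Lemma 2.2, after a common scaling,
$$P^+\tilde Q-Q^+\tilde P=\prod_{j=1}^n(\lambda-z_j)^2,\qquad\deg\tilde Q\le n,\quad\deg\tilde P\le n-1 .$$
The polynomials $P^+$ and $Q^+$ are coprime, of degrees $n$ and $n+1$. So this equation has a unique solution, and the extended Euclidean algorithm finds it in $O(n^2)$ operations. The nodes need $O(n)$ evaluations of the logarithm, exponential and floor functions.

**Corollary 5.1** Count exact arithmetic operations, comparisons and evaluations of these functions at unit cost. Then a lower bound of accuracy $\varepsilon\le1/2$ can be computed in one pass with $O(N\log^4(1/\varepsilon))$ operations and $O(\log^2(1/\varepsilon))$ variables in total.

The bisection makes this variant discontinuous, but it carries the same $2n+1$ numbers between rows. Table 1 compares it with the trace bound.

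**Table 1.** Worst-case requirements for accuracy $\varepsilon=e^{-L}$.

| | numbers carried between rows | operations |
|---|---|---|
| $J_M^{-1/(2M)}$ by the formula of [1] | order $\varepsilon^{-1}\log N$ | order $N\varepsilon^{-2}\log^2N$ |
| Algorithm 1 | $(1+o(1))L^2/(2\pi^2)$ | $O(NL^4)$ |

## 6 Concluding Remarks

We have determined the best accuracy of a one-pass lower bound of the minimal singular value with $r$ continuous registers. Up to a power of $r$, it is $\exp(-\pi\sqrt{2r})$ for all $N\ge r+2$. Under the assumptions of Theorem 4.2, we have also found the least number of bits to leading order.

Unlike the formula of [1], Algorithm 1 uses subtraction, and its rounding errors have not been analysed here. Theorem 3.3(a) applies to every subtraction-free one-pass recurrence, but we do not know whether such a recurrence can attain the optimal rate. The method of Section 4 is designed only to save memory, and we make no claim about its running time. The exact power of $r$, and the least number of bits when $\log N$ is comparable to $L$ or larger, remain open.
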